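# One Extra Layer Wins the Lottery: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A theorem of Burkholz states that a network of depth $L$ can be approximated by pruning a random network of depth $L+1$ that is wider by a logarithmic factor, for a broad class of activation functions. We give a short proof that uses no external result. In particular, we derive the random subset sum theorem behind the original argument from a single contraction inequality.

The published width bound overlooks that approximate copies of a neuron differ from each other, and we show that it is false in general. We therefore prove it with a correction factor inside the logarithm. For every fixed non-constant target and all sufficiently small errors, this gives back the published bound.

## 1 Introduction

The strong form [13] of the lottery ticket hypothesis [6] says that a large random network contains a subnetwork, the lottery ticket (LT), that imitates a given target without any training. The first proofs used two random layers per target layer. Burkholz [1, Thm. 2.9] reduced this to one additional layer in total. Her LT holds several copies of each target neuron and obtains each target weight as a subset sum of the random weights that leave these copies.

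The analysis in [1] goes through an approximation of the identity, two theorems for the first layer, one for later layers, a perturbation lemma, and a recursive count of subset sum problems. It also imports Lueker's subset sum theorem [9] and its extensions to other distributions [3, 12].

We keep the construction and replace this analysis, including the imported results, by three short lemmas. The only probabilistic tools are Markov's inequality and the union bound.

**Contributions.** 1) We prove the subset sum theorem by showing that the ratio of uncovered to covered length contracts in expectation. One argument handles both uniform weights and their products. 2) We reduce biases, kinks and nonzero intercepts to one common case, so that a single error recursion serves all layers. This yields Theorem 2.6. 3) We show that the published width bound fails already for targets of width one and depth three (Proposition 3.1). Corollary 2.7 lists regimes in which our theorem implies that bound. We do not claim that our correction is the smallest possible.

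**Related Literature.** Strong LTs were shown to exist in ReLU networks of depth $2L$ by Malach et al. [10]. Logarithmic overparametrization followed in [11, 12], and nonzero biases in [5]. We take the splitting of inputs by sign from [10] and the reduction to subset sums from [12]. The copies, the constant neurons, and the cancellation of intercepts by mirrored weights come from [1].

The convolutional version [2] has a tolerance that shrinks by a parameter count in each layer, much as ours does. The quantized version [7] uses exact copies and so avoids the difficulty discussed here.

Lueker [9] tracks the fraction of an interval that is covered by approximate subset sums, transforms it logarithmically, and applies Azuma's inequality. The simplest later proof that we know is by da Cunha et al. [4], and it is adapted to discrete weights in [8]. It treats two growth phases separately, using stopping times, stochastic domination and Hoeffding's inequality. Our covered set and its expected growth are Lueker's. What we add is a potential that makes the phases and the concentration bounds unnecessary.

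## 2 Constructing Lottery Tickets

We aim to represent each target neuron by logarithmically many source neurons, one layer later. We first fix the setting and recall the bound stated in [1].

**Background and Notation.** The target $f_t$ has widths $n_0,\dots,n_L$ and a compact domain $\mathcal D\subset\mathbb R^{n_0}$. It computes
$$x^{(l)}=\phi\big(W^{(l)}x^{(l-1)}+b^{(l)}\big),\qquad 1\le l\le L.$$
Its parameters lie in $[-1,1]$, and $N_t$ of them are nonzero. Put $N=N_t+L$ and $M_l=\sup_{\mathcal D}\|x^{(l)}\|_1$.

The activation $\phi$ comes with a Lipschitz constant $T>0$, which need only be valid on the range of pre-activations that occur. We assume $\phi\not\equiv0$, since otherwise there is nothing to prove.

The source $f_s$ has widths $n_0,n_{s,1},\dots,n_{s,L},n_L$. It uses an activation $\phi_0$ in its first layer and $\phi$ afterwards. An *$\epsilon$-ticket* is a network, obtained by setting source parameters to zero, whose outputs are each within $\epsilon$ of those of $f_t$ on all of $\mathcal D$.

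The initialization is that of [1]. It involves a scale $\sigma>0$ and constants $\mu\ne0$ and $d$ that describe $\phi_0$ near the origin (Assumption 2.3).

**Assumption 2.1 (Initialization).** Let $u$ and $v$ stand for independent $U[-1,1]$ variables, drawn anew for each parameter. Weights and biases in layer 1 are $\sigma u$, weights in layer 2 are $v/(\mu\sigma)$, and later weights are $v$. Biases beyond layer 1 vanish. If $d\neq0$, the first two weight matrices instead have the looks-linear form $\left(\begin{smallmatrix}V&-V\\-V&V\end{smallmatrix}\right)$, with the entries of $V$ drawn as above.

**Lottery Tickets as Subnetworks.** Fix $\epsilon,\delta\in(0,1)$ and write $A_k=\|W^{(k)}\|_\infty+\epsilon/L$. Our arguments do not depend on which matrix norm is meant. Define
$$\epsilon_l=\frac{\epsilon}{n_lL}\Big[T^{L-l+1}(1+M_{l-1})\Big(1+\frac\epsilon L\Big)\prod_{k=l+1}^{L-1}A_k\Big]^{-1},\qquad \rho=C_0N\log\frac{e}{\min\{\delta,\epsilon_1,\dots,\epsilon_L\}},$$
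where $C_0$ is a constant. Theorem 2.9 of [1] asserts that an $\epsilon$-ticket exists with probability at least $1-\delta$ if
$$n_{s,l}\ge C\,n_{l-1}\log\frac1{\min\{\epsilon_l,\ \delta/\rho\}},\qquad 1\le l\le L.\tag{1}$$

Three comments relate (1) to the printed text.

- The first-layer condition is printed with $n_1$ and a free layer index. We read it as the case $l=1$ of (1), in agreement with [1, Thm. 2.5], from which it is derived, and with [2].
- The printed $\rho$ is $CN_t^{1+\gamma}\log(1/\min\{\delta,\epsilon_1,\dots,\epsilon_L\})$ with $\gamma>0$. Up to the constant, ours is no larger whenever the target is non-constant and $\delta\le1/2$.
- The constants must depend on the activations. For $\phi(t)=\kappa\min\{1,\max\{0,2t-1\}\}$ and $L=2$, a target with output bias $1$ can equal $\kappa$. Yet every subnetwork vanishes unless $n_{s,2}>1/(2\kappa)$.

There is also a substantial issue. The proof of [1, Thm. 2.7] treats all copies $\hat y_k$ of a neuron $y$ as equal. In fact
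$$\sum_{k\in S}X_k\hat y_k=\Big(\sum_{k\in S}X_k\Big)y+\sum_{k\in S}X_k(\hat y_k-y).$$
The last sum is controlled by $\sum_{k\in S}|X_k|$, which can be much larger than the target weight that $\sum_{k\in S}X_k$ approximates. Our proof keeps this term, and Section 3 shows that it cannot be ignored.

**Subset Sum Approximation.** Call a random variable $X$ *spread* if $\mathbb P(X\in E)\ge|E|/6$ for every Borel set $E\subset[-\frac12,\frac12]$, where $|E|$ is Lebesgue measure. A variable $v\sim U[-1,1]$ is spread. So is $v\max\{u,0\}$, because
$$\mathbb P\big(v\max\{u,0\}\in E\big)\ge\int_{1/2}^1\frac{|E|}{2t}\,\frac{dt}2=\frac{\log2}{4}\,|E|\ge\frac{|E|}6.$$

**Lemma 2.2 (Subset sums).** *Let $R\ge1$ be an integer, $|w|\le R$ and $0<\eta\le1$. Let $X_1,\dots,X_m$ be independent and spread, with $m\ge150R\log(2R/\eta)$. With probability at least $1-\eta$, some subset of the $X_k$ has a sum within $\eta$ of $w$.*

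*Proof.* By symmetry assume $w\ge0$. Put $\tau=\eta/(2R)$ and $w'=w/(2R)$, so that $w'\in J:=[0,\frac12]$. We can form $2R$ disjoint groups of $q=\lceil72\log(1/\tau)\rceil$ variables. It suffices to show that a single group has a subset sum within $\tau$ of $w'$, except with probability $\tau$.

Define
$$B_0=[0,\tau/2],\qquad B_k=J\cap\big(B_{k-1}\cup(B_{k-1}+X_k)\big).$$
Every point of $B_k$ is within $\tau/2$ of a subset sum. Let $p_k=2|B_k|$ be the covered fraction of $J$, and consider the odds
$$\Phi_k=\frac{1-p_k}{p_k}.$$

Condition on $X_1,\dots,X_{k-1}$, and write $B=B_{k-1}$ and $p=p_{k-1}$. For $y\in J$ we have $y-B\subset[-\frac12,\frac12]$, so
$$\mathbb E[p_k-p]=2\int_{J\setminus B}\mathbb P(X_k\in y-B)\,dy\ge\frac{p(1-p)}{12}.$$
One step at most doubles the covered length, so $p\le p_k\le2p$. Hence
$$\mathbb E[\Phi_{k-1}-\Phi_k]=\mathbb E\Big[\frac{p_k-p}{p\,p_k}\Big]\ge\frac{\mathbb E[p_k-p]}{2p^2}\ge\frac{\Phi_{k-1}}{24}.$$
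Since $\Phi_0\le1/\tau$, it follows that $\mathbb E\,\Phi_q\le e^{-q/24}/\tau\le\tau^2$.

If no subset sum is within $\tau$ of $w'$, then $B_q$ misses $J\cap[w'-\tau/2,w'+\tau/2]$. This interval has length at least $\tau/2$, so $\Phi_q\ge1-p_q\ge\tau$. By Markov's inequality, this has probability at most $\tau$. ∎

### 2.1 Two Layers for the First

The inputs are available only once. The extra source layer serves to multiply them.

#### 2.1.1 Activation Functions

Let $M=\max\{1,\max_{x\in\mathcal D,\,j}|x_j|\}$ and $d=\phi_0(0)$.

**Assumption 2.3 (First-layer activation).** There are slopes $\mu_+,\mu_-$ with $\mu:=\mu_++\mu_-\neq0$ and the following property. With $\psi(t)=\mu_+t$ for $t\ge0$ and $\psi(t)=\mu_-t$ for $t<0$, the quantity
$$\omega(\sigma)=\frac1{|\mu|\sigma}\sup_{|t|\le\sigma M}|\phi_0(t)-d-\psi(t)|$$
can be made arbitrarily small by the choice of $\sigma>0$.

This follows from [1, Ass. 2.3]. There, the deviation from $d+\psi$ is at most $s$ on $[-a(s),a(s)]$, with $s/a(s)\to0$ as $s\to0$. The scale $\sigma=\min\{1,a(s)/M\}$ used in [1] then gives $|\mu|\,\omega(\sigma)\le\max\{s,Ms/a(s)\}\to0$. As in [1], $\sigma$ is tuned to the required accuracy and does not affect the widths. For ReLUs and leaky ReLUs, $\omega\equiv0$.

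We now rewrite the target without changing its function. Fix $z$ with $c:=\phi(z)\ne0$, and let
$$R=\Big\lceil\max\Big\{|z|,\ |c|,\ \frac1{|c|},\ \frac{|z|}{|c|},\ \frac{|\mu_+|+|\mu_-|}{|\mu|}\Big\}\Big\rceil .$$
One can take $R\le2$ for ReLUs, leaky ReLUs, tanh and sigmoids.

First, add an input $x_0=1$, and add to every hidden layer a neuron with bias $z$ and value $c$. Each bias $b$, including these new ones, becomes a weight $b$ on $x_0$ or a weight $b/c$ on the preceding constant neuron.

Second, replace each input $x_j$, $0\le j\le n_0$, by the two features $y_j^\pm=\psi(\pm x_j)/\mu$, using $x_j=y_j^+-y_j^-$.

We call the features and neurons of this network *units*. Every unit in layer $l\ge1$ has the form $\phi(\sum_yw_yy)$, where $y$ runs over the units of layer $l-1$ and $|w_y|\le R$. At most $2N$ weights are nonzero in total. Layer $l$ has at most $4n_l$ units, and they satisfy
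$$\sum_y|y|\le R(1+M_l)\quad\text{on }\mathcal D.\tag{2}$$

#### 2.1.2 Blocks in the First Layer

A set of neurons in one source layer is a *block for the unit $y$ with error $e$* if the following holds. For each neuron $i$ of the next layer there are independent spread variables $X_{ik}$, one for each member $k$. Keeping the edge from $k$ to $i$ adds $X_{ik}\,y$ to the pre-activation of $i$, up to an error of at most $e$ on $\mathcal D$.

If $d\ne0$, each neuron in the first half of layer 1 has a *twin* in the second half with opposite outgoing weights. In this case we take block members from the first half, and keep or prune each outgoing edge together with that of the twin.

**Lemma 2.4 (Two-for-one).** *Any set of first-layer neurons, from the first half if $d\neq0$, can be pruned into a block for a given unit $y_j^\pm$ with error $\omega(\sigma)$.*

*Proof.* Let $\sigma u_k$ be the weight from $x_j$ to neuron $k$, or its bias if $j=0$. Keep this parameter if $\pm u_k>0$, and prune everything else that enters $k$. The pre-activation of $k$ is then $\pm\sigma t_kx_j$, where $t_k=\max\{\pm u_k,0\}$. If $d\ne0$, prune everything that enters the twin, so that it outputs $d$.

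Since $\psi$ is positively homogeneous, the contribution to neuron $i$ is
$$\frac{v_{ik}}{\mu\sigma}\big(\phi_0(\pm\sigma t_kx_j)-d\big)=v_{ik}t_k\,y_j^\pm+r,\qquad |r|\le\omega(\sigma).$$
For fixed $i$, the variables $X_{ik}=v_{ik}t_k$ are independent and spread. ∎

### 2.2 One Layer for Each of the Rest

The next step is deterministic. It turns blocks for one layer into blocks for the following layer.

**Lemma 2.5 (One-for-one).** *Suppose that the units of layer $l-1$ have disjoint blocks of size $m$ and error $e$ in source layer $l$. Let $y'=\phi(\sum_yw_yy)$ be a unit of layer $l$, and let $i$ be a neuron of source layer $l+1$. Suppose that each nonzero $w_y$ is within $\eta$ of a subset sum of the variables $X_{ik}$ of the block for $y$. Then $i$ can be pruned to compute $y'$ up to error*
$$e'=TR(1+M_{l-1})\,\eta+2TNm\,e .$$
*If $l<L$, any set of such neurons is a block for $y'$ with error $e'$, and its variables are the outgoing weights.*

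*Proof.* Keep exactly the edges in the given subsets. By (2), replacing the weights $w_y$ by the subset sums changes the pre-activation by at most $R(1+M_{l-1})\eta$. Each of the at most $2Nm$ kept edges adds a further error of at most $e$. Applying $\phi$ multiplies the total by at most $T$. For the last claim, the outgoing weights are independent, spread, and at most $1$ in absolute value. ∎

### 2.3 Lottery Tickets for Deep Targets

Our width bound is (1) with $\epsilon_l$ divided by
$$\Gamma_l=\prod_{k=l+1}^{L-1}\frac{\rho^3}{A_k}.$$
This replaces each weight norm of the target by $\rho^3$, which will bound the number of block members that feed any neuron of the LT.

**Theorem 2.6 (LT existence at depth $L+1$).** *There are constants $C_0$ and $C$, depending only on the activation functions, for which the following holds. Let Assumptions 2.1 and 2.3 be satisfied, put*
$$\beta_l=\min\{\epsilon_l/\Gamma_l,\ \delta/\rho\},$$
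*and let $\sigma$ be any scale with $\omega(\sigma)\le\beta_1^8$. If*
$$n_{s,l}\ge C\,n_{l-1}\log(1/\beta_l),\qquad1\le l\le L,$$
*then $f_s$ contains an $\epsilon$-ticket with probability at least $1-\delta$.*

*Proof.* Take $C=8000R$ and $C_0\ge2R$, so that $1/\beta_l\ge\rho\ge2R$. Put
$$\eta_l=\beta_l^5\le\frac{\beta_l}{2R\rho^3},\qquad m_l=\lceil900R\log(1/\beta_l)\rceil,\qquad m_{L+1}=1.$$
Since $2R/\eta_l\le\beta_l^{-6}$, Lemma 2.2 applies with $m_l$ variables and tolerance $\eta_l$.

*Sizes.* For each unit of layer $l-1$, reserve $m_l$ neurons in source layer $l$. In a hidden layer this takes at most $8n_{l-1}m_l\le n_{s,l}$ neurons, twins included.

We have $A_k\ge\epsilon/L\ge T\epsilon_L$. The definition of $\rho$ therefore gives $\log(1/\beta_l)=O(L\rho)$, and so $2Nm_l=O(N^2\rho)$. The implied constants depend only on $R$ and $T$. Since $N\le\rho/C_0$, a sufficiently large $C_0$ ensures
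$$2Nm_l\le\rho^3\quad\text{for all }l.\tag{3}$$

*Probability.* Each nonzero weight in layer $l$ poses one subset sum problem for each of the $m_{l+1}$ neurons reserved for the unit that it enters. The variables of these problems are the products $v_{ik}t_k$ if $l=1$ and source weights otherwise. They do not depend on how any other problem is solved.

By (3) there are at most $\rho^3$ problems. By Lemma 2.2, each is solvable to tolerance $\eta_l$ except with probability $\eta_l\le\delta/\rho^3$. Thus all are solvable with probability at least $1-\delta$.

*Error.* On this event, apply Lemma 2.4, and then Lemma 2.5 for $l=1,\dots,L$. By (3), the errors satisfy
$$e_0\le\beta_1^8\le\eta_1/\rho^3,\qquad e_l\le TR(1+M_{l-1})\,\eta_l+T\rho^3e_{l-1}.$$
In particular $e_1\le2TR(1+M_0)\eta_1$. Unrolling the recursion and using $\eta_l\le\epsilon_l/(2R\rho^3\Gamma_l)$, we obtain
$$e_L\le\sum_{l=1}^L2TR(1+M_{l-1})\,\eta_l\,(T\rho^3)^{L-l}\le\sum_{l=1}^L\epsilon_l\,T^{L-l+1}(1+M_{l-1})\prod_{k=l+1}^{L-1}A_k\le\epsilon .\qquad∎$$

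The factor $\Gamma_l$ can often be absorbed into the constant.

**Corollary 2.7 (The published bound).** *With $\sigma$ as in Theorem 2.6, the widths (1) suffice in each of the following cases.*

- *(a) The target is non-constant, and $\min\{\epsilon,\delta\}$ is below a threshold that depends on the target.*
- *(b) $L\le2$.*
- *(c) $L\le L_0$, and $A_k\ge1/\rho$ for all $k$.*
- *(d) $T\ge1$, and $A_k\ge\rho^\alpha$ for all $k$ and some $\alpha>0$.*

*The constant $C$ depends only on the activation functions, and additionally on $L_0$ in (c) and on $\alpha$ in (d).*

*Proof.* Let $h_l=\max\{1/\epsilon_l,\rho/\delta\}$. If $\Gamma_l\le h_l^\kappa$, then $\log(1/\beta_l)\le(1+\kappa)\log h_l$. So it suffices to find such a $\kappa$.

In (a), no weight matrix vanishes, so the $A_k$ stay bounded away from $0$ and $\infty$ as $\tau=\min\{\epsilon,\delta\}\to0$. Hence $\Gamma_l=O(\log^{3L}(1/\tau))$ while $h_l=\Omega(1/\tau)$, and $\kappa=1$ eventually works. In (b), $\Gamma_l=1$. In (c), $\Gamma_l\le\rho^{4L_0}\le h_l^{4L_0}$. In (d), $\Gamma_l\le\prod_{k=l+1}^{L-1}A_k^{3/\alpha}\le\epsilon_l^{-3/\alpha}$. ∎

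## 3 A Counterexample

No proof can give (1) for all parameters, even if its constants may depend on the activations and the depth. This section is not used in the proof above.

**Proposition 3.1.** *Fix $L\ge3$, $\mathcal D=[0,1]$ and $\phi_0(t)=t$. There is an activation $\phi$, with all difference quotients in $[\frac12,\frac32]$, that has the following property.*

*For $r\in\mathbb N$ let $\epsilon=2^{-(2^{L+1}-2)r}$. Let the target have width one, no biases, and all weights equal to $1$ except $W^{(L-1)}=3\cdot2^L\epsilon$. Let the source have widths $n_{s,1}=\lfloor r/5\rfloor$ and $n_{s,2}=\dots=n_{s,L}=r^2$. Then the probability that an $\epsilon$-ticket exists tends to $0$ as $r\to\infty$.*

Here $A_{L-1}=\Theta(\epsilon)$. So $\epsilon_1,\dots,\epsilon_{L-2}$ are of constant order, while $\epsilon_{L-1}$ and $\epsilon_L$ are of order $\epsilon$. For $\delta=1/2$, both our $\rho$ and the printed one are $\Theta(r)$.

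Condition (1) thus asks for $O(\log r)$ neurons in the first layer and $O(r)$ in the others. The source meets it for large $r$, yet it almost never contains a ticket. Theorem 2.6 asks for $\Theta(r)$ neurons in the first layer, which is the correct order in this example.

*Proof Outline.* The target varies by only $\Theta(\epsilon)$, so a ticket would need very accurate cancellations. The narrow first layer keeps the neurons of the second layer apart. An activation that is slightly rough at every scale then prevents such cancellations in all later layers. Appendix A gives the full proof.

## 4 Discussion

Existence of LTs at depth $L+1$ follows from one contraction inequality, one union bound and one linear recursion. The argument covers the activation functions, the biases and both initialization schemes of [1].

Our widths exceed the published ones by the additive term $Cn_{l-1}\log\Gamma_l$. Proposition 3.1 shows that some such term is needed. It does not show that a power of $\rho$ must be paid in every layer. For deep targets with all $A_k\approx1$, we pay $O(L\log\rho)$ extra copies per neuron. This is of lower order as $\epsilon\to0$, but it can dominate at moderate accuracy. We neither prove nor refute (1) in that regime.

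## A Proof of Proposition 3.1

We use two standard devices, a random Faber–Schauder series and the principle of deferred decisions. Implied constants depend only on $L$, and $r$ is large. Put $\theta=2^{-r}$ and $s_l=(2^l-2)r$, so that
$$s_2=2r,\qquad s_{l+1}=2s_l+2r,\qquad\epsilon=2^{-s_{L+1}}.$$

**The activation.** Let $H(t)=\max\{0,1-|t|\}$. With independent $\xi_{s,j}\sim U[-1,1]$, define
$$\phi(t)=t+\sum_{s\ge3}4^{-s}\sum_{j\in\mathbb Z}\xi_{s,j}\,H(2^st-j).$$
Level $s$ has Lipschitz constant at most $2^{1-s}$, so all difference quotients of $\phi$ lie in $[\frac12,\frac32]$.

The oscillation of the target on $[0,1]$ is therefore at least $3\epsilon$ and at most $O(\epsilon)$. Consequently, every $\epsilon$-ticket is non-constant, and its output pre-activation has oscillation $O(\epsilon)$.

**The source.** Here $\mu=2$, $d=0$, and $\sigma$ cancels. After any pruning, the pre-activation of neuron $i$ in layer 2 is affine in $x$, with slope $\frac12\sum_{k\in S}v_{ik}u_k$ for some set $S$. Call the source *generic* if both of the following hold.

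1. Each such slope with $S\neq\emptyset$ is at distance at least $\theta$ from $0$ and from every possible slope of every other neuron in layer 2.
2. The weights in layers $3,\dots,L+1$ are at distance at least $\theta$ from $0$ and from each other.

All $|u_k|$ exceed $\sqrt\theta$ except with probability $O(r\sqrt\theta)$. Given this, each of the at most $r^44^{r/5}$ comparisons in item 1 fails with probability $O(\sqrt\theta)$. To see this, condition on everything but one $v_{ik}$ with $k\in S$. Item 2 fails with probability $O(r^8\theta)$. So the source is generic except with probability $O(r^42^{-r/10})$.

**One mask.** Fix a generic source and a pruning mask, leaving only $\phi$ random. We show that the mask gives an $\epsilon$-ticket with probability at most $2^{1-r^5}$. We may assume that it keeps a path $x\to p_1\to\dots\to p_{L+1}$ from input to output, since otherwise the subnetwork is constant.

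Run $r^5$ rounds. In each, draw a new input $x\sim U[0,1]$ and evaluate the subnetwork layer by layer, up to the output pre-activation. Call the pre-activations in layers $2,\dots,L$ *queries*. There are $O(r^7)$ queries in all.

A query $t$ needs only those $\xi_{s,j}$ with $|2^st-j|<1$, and we reveal coefficients only when they are needed. Which ones are revealed is determined by what has been seen before, so the others remain independent and uniform.

Within a round, consider the following statement about the moment when layer $l$ is reached.

> $(I_l)$ There is a variable $\zeta$ that, given everything else revealed so far, is uniform on an interval of length at least $1$. The pre-activation of $p_l$ is affine in $\zeta$. So is its difference from every other query so far, including those of earlier rounds and of layer $l$. All these slopes are at least $2^{r-s_l-1}$ in absolute value.

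By item 1, $(I_2)$ holds with $\zeta=x$.

Suppose that $(I_l)$ holds for some $l\le L$. Except with conditional probability $O(r^7\theta)$, the query $t$ of $p_l$ is then at distance at least $2^{1-s_l}$ from all other queries so far. In that case, let $j$ be an integer nearest to $2^{s_l}t$. None of these other queries needs $\zeta'=\xi_{s_l,j}$, and $\zeta'$ enters $\phi(t)$ with a factor of at least $4^{-s_l}/2$.

Reveal all coefficients needed in layer $l$ except $\zeta'$. Among the values computed so far, only the output of $p_l$ depends on $\zeta'$. By item 2, $(I_{l+1})$ holds with $\zeta'$, because $\theta\,4^{-s_l}/2=2^{r-s_{l+1}-1}$.

Finally, under $(I_{L+1})$ the output pre-activation has slope at least $\epsilon/(2\theta)$ in $\zeta$. It therefore falls into a prescribed interval of length $O(\epsilon)$ with probability $O(\theta)$.

For an $\epsilon$-ticket, the output pre-activation of every round must lie within $O(\epsilon)$ of that of the first round. Given the earlier rounds, each round after the first achieves this with probability $O(r^7\theta)\le\frac12$. This proves the bound $2^{1-r^5}$.

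**All masks.** There are $2^{O(r^4)}$ masks. Let $P_r(\phi)$ be the probability, over the source, that an $\epsilon$-ticket exists. We have shown that
$$\mathbb E_\phi\,P_r(\phi)\le O(r^42^{-r/10})+2^{O(r^4)-r^5}.$$
The right side is summable in $r$. Hence $\sum_rP_r(\phi)<\infty$, and so $P_r(\phi)\to0$, for almost every $\phi$. Any such $\phi$ proves the proposition. ∎
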